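# Minimax estimation of the noise level in a convolution model with bounded signal and infinitely divisible noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a convolution model in which the signal has an arbitrary distribution on a known bounded interval, and the noise has a known infinitely divisible law up to an unknown scale in a known compact range. We show that Gaussian noise is the only one for which the minimax rate for the scale is logarithmic. A minimum distance estimator without tuning parameter attains the rate $n^{-1/2}$ whenever the noise has finite variation and unbounded jumps. If both tails of the Lévy measure are regular and no lighter than exponential, finite variation is also necessary for this rate. For symmetric stable noise of index $s$ we find the exact order of the minimax mean squared error: $1/n$ for $s<1$, $(\log\log n)/n$ for $s=1$, and $(\log n/\log\log n)^{s-1}/n$ for $1<s<2$. For these stable laws, the logarithmic deconvolution rates available with a known scale remain valid, with their constants, when the scale is unknown.

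*Keywords:* deconvolution; infinitely divisible laws; minimax estimation; noise level; quasi-analyticity; semiparametric model; stable laws

## 1. Introduction

Suppose that we observe
$$Y_j=X_j+\sigma\varepsilon_j,\qquad j=1,\dots,n,$$
where $(X_j)$ and $(\varepsilon_j)$ are independent sequences of independent, identically distributed real random variables. The law of $\varepsilon_j$ is known. The noise level $\sigma$ and the law $\mu$ of $X_j$, whose characteristic function we denote by $\Phi_\mu$, are unknown.

When $\sigma$ is given, recovering $\mu$ is the deconvolution problem of Carroll and Hall (1988) and Fan (1991). An unknown $\sigma$ was considered by Matias (2002) for Gaussian noise, and by Butucea and Matias (2005) for stable noise of index $s$. The latter identify the model through a lower bound on $|\Phi_\mu(u)|$, of order $e^{-\alpha|u|^r}$ with $r<s$ or of order $|u|^{-\beta}$. They obtain the respective minimax rates $(\log n)^{r/s-1}$ and $\log\log n/\log n$ for $\sigma$, and show that these rates also limit the estimation of the signal density, however smooth it is. Related results are due to Meister (2006) and Butucea, Matias and Pouet (2008).

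The model can also be identified through the support of the signal. Schwarz and Van Bellegem (2010) prove consistency of a minimum distance estimator under a support condition. For Gaussian noise, Kneip, Simar and Van Keilegom (2015) obtain logarithmic rates when the signal has a boundary, and Kotekal (2024) shows that the minimax rate over bounded signals is $\log\log n/\log n$. Kim and Sen (2026) also find a logarithmic minimax rate for the Gaussian scale of a mixture.

Faster rates are known for some special noises. Gumbel noise gives the Weibull mixture model, where Honoré (1990) obtains polynomial rates and Hahn (1994) shows that the information bound is singular. The work closest to ours is Ishwaran (1996), who relates rates for the scale to tail constraints on the signal when the noise is a series of exponential variables. We know of no earlier result that tells, within a general class of noise laws, which ones force a logarithmic rate and which ones allow the parametric rate. We study this question under the following assumption, in force throughout.

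***Assumption M.*** *The law $\mu$ belongs to the set $\mathcal M$ of all probability measures on $[-R,R]$, and $\sigma\in\Sigma=[\sigma_0,\sigma_1]$, where $R>0$ and $0<\sigma_0<\sigma_1$ are known. The noise is non-degenerate and infinitely divisible, with characteristic function $e^\psi$, where*
$$\psi(u)=ibu-\frac{au^2}2+\int\big(e^{iuy}-1-iuy1_{|y|\le1}\big)\,\nu(dy).$$

The signal need not have a density, and no lower bound on $|\Phi_\mu|$ is imposed. The noise may be stable, Laplace, gamma, logistic, Gumbel, Student, lognormal or compound Poisson, among others. We say that it has *finite variation* if $a=0$ and $\int(1\wedge|y|)\,\nu(dy)<\infty$; this is the condition for the associated Lévy process to have paths of finite variation (Sato 1999). One of our lower bounds needs a further condition.

***Assumption T.*** *There are $y_0,\Lambda>0$ such that, on $\{|y|\ge y_0\}$, the measure $\nu$ has a continuously differentiable density $v$ with*
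$$v(y)\ge e^{-\Lambda|y|},\qquad \int_{|y|\ge y_0}\frac{y^2v'(y)^2}{v(y)}\,dy<\infty .$$

This holds for the Laplace, logistic and normal inverse Gaussian laws, for symmetric stable laws with $s<2$, and for the sum of any of these and a Gaussian variable.

Assumption M alone makes the model identifiable. Suppose that $\Phi_{\mu_0}(u)e^{\psi(\sigma u)}=\Phi_{\mu_1}(u)e^{\psi(\tau u)}$ with $p=\sigma/\tau<1$. Then $\psi(u)-\psi(pu)$ is analytic near $0$. So is $\psi(u)=\sum_{j\ge0}\{\psi(p^ju)-\psi(p^{j+1}u)\}$, and the interval $I=\{t:\mathbb Ee^{t\varepsilon}<\infty\}$ is therefore a neighbourhood of $0$. The signals are bounded, so $I/\sigma=I/\tau$, which forces $I=\mathbb R$. Hence $\psi$ is entire (Sato 1999, Theorem 25.17), and $\Phi_{\mu_0}$ and $\Phi_{\mu_1}$ have the same complex zeros. By Hadamard's theorem, $\psi(\tau u)-\psi(\sigma u)$ is linear. This gives $\operatorname{var}\varepsilon=0$, a contradiction. Thus $\sigma$ is identified, and then so is $\mu$.

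Our results show that, in this model, the logarithmic rate is specific to the Gaussian law. The lower bounds of Butucea and Matias (2005) use signals with heavy tails, which can imitate the jumps of the noise, as a bounded signal cannot. Deconvolving with a wrong scale leaves a residue outside $[-R,R]$, and the rate depends on how hard this residue is to detect. When the noise has finite variation, test functions that vanish on $[-R,R]$ can be deconvolved. When it does not, quasi-analyticity prevents this.

Section 2 gives the estimators of $\sigma$ and their rates, and Section 3 treats the estimation of the signal. Upper bounds are proved in Section 4 and lower bounds in Section 5. We write $\hat h(u)=\int e^{iux}h(x)\,dx$. The positive constants $c,C$ may change from line to line and depend on $R$, $\Sigma$ and the noise law. Bounds involving $n$ hold for $n$ large enough.

## 2. Estimation of the noise level

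### 2.1. The estimator

Let $\hat\Phi_n(u)=n^{-1}\sum_je^{iuY_j}$ and $\|F\|_w^2=\int|F(u)|^2(1+u^2)^{-1}du$. Following the minimum distance principle used by Schwarz and Van Bellegem (2010), let $\hat\sigma_n$ be the smallest minimizer over $\Sigma$ of
$$\tau\mapsto\min_{\mu\in\mathcal M}\big\|\hat\Phi_n-\Phi_\mu e^{\psi(\tau\cdot)}\big\|_w .$$
The minima exist by compactness, and the inner problem is convex. We denote the maximal risk of $\hat\sigma_n$ and the minimax risk by
$$\hat r_n=\sup_{\Sigma\times\mathcal M}\big(\mathbb E|\hat\sigma_n-\sigma|^2\big)^{1/2},\qquad r_n=\inf_{\tilde\sigma_n}\sup_{\Sigma\times\mathcal M}\big(\mathbb E|\tilde\sigma_n-\sigma|^2\big)^{1/2}.$$

### 2.2. Rates and optimality

**Theorem 1.** *If the noise is Gaussian, then $r_n\ge c/\log n$. If it is not, the following hold.*

(i) *In all cases, $\hat r_n\le\exp(-c\sqrt{\log n})$.*

(ii) *If the noise has finite variation, then $\hat r_n\le n^{-c}$. If in addition $\nu$ has unbounded support, then $\hat r_n\le Cn^{-1/2}$.*

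(iii) *If $\mathbb E|\varepsilon|<\infty$ and $\nu(|y|>t)\ge e^{-\Lambda t}$ for some $\Lambda$ and all large $t$, then $\hat r_n\le n^{-1/2}\exp(C\sqrt{\log n})$.*

By (i), any jump component makes the risk smaller than every power of $1/\log n$. Part (ii) needs no moment or regularity condition. It gives the parametric rate for Laplace, gamma, lognormal and negative binomial noise, and for every stable noise with $s<1$. Part (iii) gives the rate $n^{-1/2+o(1)}$ for logistic and Gumbel noise, and for the sum of a Gaussian and an arbitrarily small Laplace variable.

The next result characterizes the parametric rate.

**Theorem 2.** *Let Assumption T hold. If the noise has finite variation, then $r_n\asymp n^{-1/2}$. Otherwise $\sqrt n\,r_n\to\infty$.*

The bound in Theorem 1(i) cannot in general be replaced by a power of $n$.

**Theorem 3.** *If $a>0$ and $\nu$ is non-zero with bounded support, then*
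$$\exp\Big(-C\frac{\log n}{\log\log n}\Big)\le r_n\le\hat r_n\le\exp\Big(-c\frac{\log n}{\log\log n}\Big).$$

The upper bounds use compactness, so their constants are not explicit. We do not determine the optimal exponent for noise with finite variation and bounded jumps.

### 2.3. Stable noise

**Theorem 4.** *If $\psi(u)=-|u|^s$ with $0<s<2$, then*
$$r_n^2\asymp\frac1n\times\begin{cases}1,&0<s<1,\\ \log\log n,&s=1,\\ (\log n/\log\log n)^{s-1},&1<s<2.\end{cases}$$

The case $s<1$ is contained in Theorem 2. For $s\ge1$ the rate is attained by an estimator based on a single estimating equation, constructed in Section 4.2.

## 3. Estimation of the signal

Let $d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. In this section we assume that
$$d_H\big(\text{law of }\sigma\varepsilon,\ \text{law of }\tau\varepsilon\big)\le L|\sigma-\tau|,\qquad\sigma,\tau\in\Sigma.\tag{1}$$
This holds when the noise has finite Fisher information for scale, as do the symmetric stable, Laplace, gamma, logistic and Gumbel laws.

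Fix a class $\mathcal F\subset\mathcal M$ and a loss $\ell(\cdot,\mu)$ with values in $[0,1]$. The minimax risks with known and unknown noise level are
$$\mathcal R_n^{\rm kn}=\sup_{\sigma\in\Sigma}\inf_{T_n}\sup_{\mu\in\mathcal F}\mathbb E\,\ell(T_n,\mu),\qquad \mathcal R_n^{\rm un}=\inf_{T_n}\sup_{\sigma\in\Sigma}\sup_{\mu\in\mathcal F}\mathbb E\,\ell(T_n,\mu).$$

**Theorem 5.** *Under (1), for $1\le N<n$,*
$$\mathcal R_n^{\rm kn}\le\mathcal R_n^{\rm un}\le\mathcal R_N^{\rm kn}+L\sqrt N\,r_{n-N}.$$

**Corollary 1.** *Suppose that (1) holds and that $r_n\le n^{-1/2+o(1)}$. Let $v_n=(\log n)^{-p}(\log\log n)^{p'}$ with $p>0$ and $p'\in\mathbb R$. Then*
$$\limsup_{n\to\infty}\mathcal R_n^{\rm un}/v_n=\limsup_{n\to\infty}\mathcal R_n^{\rm kn}/v_n .$$

To obtain the corollary, take $N=\lfloor n^{1-\eta}\rfloor$ and let $\eta\to0$. As an example, consider symmetric stable noise with $s<2$, and densities on $[-R,R]$ in a Sobolev ball of order $\beta$. The classical $L_2$ rate $(\log n)^{-\beta/s}$ is then attainable for every $\beta$ without knowing $\sigma$. The saturation found by Butucea and Matias (2005) does not occur.

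When (1) holds and $r_n\le Cn^{-1/2}$, we may instead take $N=\lfloor\eta n\rfloor$ and an indicator loss. Every polynomial rate attainable uniformly in probability with known $\sigma$ is then attainable with unknown $\sigma$.

## 4. Proofs: upper bounds

### 4.1. The minimum distance estimator

Consider two models $(\sigma,\mu_0)$ and $(\tau,\mu_1)$ with $\delta=\tau-\sigma>0$. Write $\Phi_j=\Phi_{\mu_j}$ and
$$d=\big\|\Phi_0e^{\psi(\sigma\cdot)}-\Phi_1e^{\psi(\tau\cdot)}\big\|_w .$$

**Proposition 1.** *Let $\nu\ne0$. The following bounds hold uniformly over such pairs, for $\delta$ small enough.*

(a) *In all cases, $d\ge\exp\{-C\log^2(1/\delta)\}$.*

(b) *If the noise has finite variation, then $d\ge c\delta^q$ for some integer $q\ge1$, with $q=1$ if $\nu$ has unbounded support.*

(c) *If $\nu$ has bounded support, then $d\ge\exp\{-C\log(1/\delta)\log\log(1/\delta)\}$.*

(d) *Under the conditions of Theorem 1(iii), $d\ge\delta\exp\{-C\sqrt{\log(1/\delta)}\}$.*

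In the proof we use
$$G(u)=\psi(\tau u)-\psi(\sigma u),\qquad E=\Phi_0-\Phi_1e^G,$$
$$W(u)=\tfrac12a\sigma_1^2u^2+\int\min\big(2,\tfrac12\sigma_1^2u^2y^2\big)\,\nu(dy).$$
Since $-\operatorname{Re}\psi(\sigma u)\le W(u)\le C(1+u^2)$, we have $\operatorname{Re}G\le W$ and
$$\|Ee^{-W}\|_w\le d.\tag{2}$$

***Proof of (a), (b) and (c).*** *Step 1: a kernel.* Fix a smooth symmetric probability density $\varphi$ supported in an interval $[-\rho,\rho]$. For (b), we require that $|\hat\varphi|e^W$ decrease faster than any power.

Such a $\varphi$ comes from the classical construction of Ingham (1934). The function $W$ is non-decreasing on $[0,\infty)$, and finite variation gives $\int_1^\infty W(u)u^{-2}du<\infty$. The numbers $u_j=\inf\{u\ge1:W(u)\ge j\}$ therefore satisfy $\sum_j1/u_j<\infty$. The convolution of the uniform laws on $[-e/u_j,e/u_j]$ has compact support, and its transform is at most $e^{1-W(u)}$ in modulus for $|u|\ge1$. We convolve it with a smooth bump.

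If $\nu$ has unbounded support, put $q=1$. Otherwise we may assume, after a reflection, that $J=\max\operatorname{supp}\nu>0$. We then fix an integer $l\ge1$ with
$$(l+1)\sigma_0J>2R+\rho+1,\tag{3}$$
and put $q=2l+1$.

For (b), let $\beta$ be the point mass at $0$ and $U=\mathbb R$. For (a) and (c), let $N=\lceil(q+1)\log(1/\delta)\rceil$, let $\beta$ be the $N$-fold convolution of the uniform law on $[-1/N,1/N]$, and let $U=[-eN,eN]$. In each case $\beta$ is supported in $[-1,1]$ and tends to the point mass at $0$ as $\delta\to0$. The kernel $k=\hat\varphi\hat\beta$ satisfies
$$|k|\le\delta^{q+1}|\hat\varphi|\quad\text{outside }U.\tag{4}$$

*Step 2: reduction.* Suppose that the assertion fails. We claim that there is a sequence of pairs with $\delta\to0$ along which, for every $p$,
$$\big\|(1+|u|)^pkE\big\|_{L_2(U)}=o(\delta^q).\tag{5}$$
For (b), we have $d=o(\delta^q)$ along a sequence, and (5) follows from (2) and the choice of $\varphi$. For (a), we have $d\le e^{-C_1N^2}$ with $C_1$ as large as we like. Since $W\le CN^2$ on $U$, (2) again gives (5).

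For (c), we have $d\le e^{-C_1N\log N}$ with $C_1$ as large as we like. Here $\psi$ is entire and
$$|G(z)|\le C\delta(1+|z|^2)e^{C|\operatorname{Im}z|}.\tag{6}$$
For a small $c_0>0$ it follows that $|E|\le e^{CN}$ on the rectangle $|\operatorname{Re}z|\le3N$, $|\operatorname{Im}z|\le c_0N$. On $[-1,1]$ the derivative of $E$ is bounded, so (2) gives $|E|\le Cd^{2/3}$ there.

In the rectangle slit along $[-1,1]$, the harmonic measure of the slit is at least $c/\log N$ at every point of $U$. For $|z|\le c_0N/4$ this follows by comparison, on $|z|\le c_0N$, with $1-\log|z+\sqrt{z^2-1}|/\log(c_0N)$. Harnack's inequality extends it to the rest of $U$. The two-constants theorem now gives $|E|\le e^{-N}\le\delta^{q+1}$ on $U$ when $C_1$ is large, and (5) follows.

Passing to a subsequence, we may assume that $\sigma,\tau\to\sigma_*$ and that $\mu_1\to\mu$ weakly. For a fixed $K\ge1$, write $G=G_0+G_1$, where
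$$G_1(u)=\int_{|y|>K}(e^{i\tau uy}-e^{i\sigma uy})\,\nu(dy).$$
Then $|G_0|\le C_K\delta(1+u^2)$. On $U$, the function $|k|\max(1,|e^{G_0}|)$ is bounded by a fixed rapidly decreasing function. In case (b) this holds because $\operatorname{Re}G_0\le W$, and in the other cases because $G_0\to0$ uniformly on $U$.

*Step 3: bounded jumps.* Take $K$ so large that $G=G_0$. The diagonal Padé approximant of the exponential provides a polynomial $P$ of degree $l$ and a constant $\gamma\ne0$ with
$$|P(z)-P(-z)e^z-\gamma z^q|\le C|z|^{q+1}\max(1,|e^z|),\qquad z\in\mathbb C.$$
We have the identity
$$\Phi_0P(-G)-\Phi_1P(G)=P(-G)E-\Phi_1\{P(G)-P(-G)e^G\}.$$
Together with (4), (5) and dominated convergence, it gives
$$\delta^{-q}k\{\Phi_0P(-G)-\Phi_1P(G)\}\longrightarrow-\gamma\,\hat\varphi\,\Phi_\mu\,\{u\psi'(\sigma_*u)\}^q\quad\text{in }L_2(\mathbb R).$$

The function $G$ is the transform of a compactly supported distribution that vanishes to the right of $\tau J$. The left side is thus the transform of a function that vanishes to the right of $R+\rho+1+l\tau J$. The limit has the same property, with $\sigma_*$ in place of $\tau$.

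On the other hand, $u\psi'(\sigma_*u)$ is the transform of a compactly supported distribution $D$. Away from the origin, $D=-\sigma_*^{-1}(x\nu_*)'$, where $\nu_*$ is the image of $\nu$ under $y\mapsto\sigma_*y$. Hence the support of $D$ has right endpoint $\sigma_*J$. By the theorem of supports, right endpoints add under convolution of compactly supported distributions (Hörmander 1983, Theorem 4.3.3). The support of $\varphi*\mu*D^{*q}$ therefore reaches at least $-R+q\sigma_*J$. This contradicts (3).

*Step 4: unbounded jumps.* Take $K$ with $\nu(|y|>K)\le1/4$ and $\sigma_0K>2(R+\rho+1)$. Then $|G_1|\le1/2$, and $G_1\to0$ pointwise. We have
$$E=\Phi_0-\Phi_1-\Phi_1(e^{G_1}-1)-\Phi_1e^{G_1}(e^{G_0}-1).$$
By (4), (5) and dominated convergence,
$$k(\Phi_0-\Phi_1)=k\Phi_1G_0+k\Phi_1(e^{G_1}-1)+o(\delta)\quad\text{in }L_2(\mathbb R).\tag{7}$$

Put $F=k\Phi_1G_1$. The inverse transforms of $F$ and $k(\Phi_0-\Phi_1)$ have disjoint supports, so these two functions are orthogonal. Take the inner product of (7) with $F$ and use $|e^{G_1}-1-G_1|\le|G_1|^2\le|G_1|/2$. This yields $\|F\|_2=O(\delta)$. Consequently
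$$\|\hat\varphi k\Phi_1(e^{G_1}-1-G_1)\|_1\le\|F\|_2\,\|\hat\varphi G_1\|_2=o(\delta).$$

Let $\chi_\delta=\varphi*\varphi*\beta*\mu_1$. It is supported in $[-S,S]$, where $S=R+2\rho+1$, and converges in $C^1$ to $\chi=\varphi*\varphi*\mu$. Multiplying (7) by $\hat\varphi$ gives
$$\hat\chi_\delta G=\hat\varphi k(\Phi_0-\Phi_1)+o(\delta)\quad\text{in }L_1(\mathbb R).$$
Invert the transforms at a point $t>S$. The first term on the right contributes nothing. Neither do the drift, the Gaussian part and the compensating terms of $\psi$. We obtain
$$\int\{\chi_\delta(t-\tau y)-\chi_\delta(t-\sigma y)\}\,\nu(dy)=o(\delta).$$

Only $y$ in a compact subset of $(0,\infty)$ contribute to this integral. Dividing by $\delta$ and passing to the limit shows that
$$H(t)=\int y\,\chi(t-\sigma_*y)\,\nu(dy)$$
has zero derivative on $(S,\infty)$. On this interval $H\ge0$, and $\int_{S+1}^\infty H(t)\,dt/t\le C\nu(y\ge1/\sigma_*)<\infty$. Hence $H=0$ there, so $\nu(y>2S/\sigma_*)=0$. The same argument applies on the negative half-line. Thus $\nu$ has bounded support, a contradiction. □

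***Proof of (d).*** Now let $\varphi$ be a centred Gaussian density with $\hat\varphi e^W\le Ce^{-u^2}$, and put $\chi=\varphi*\mu_1$. Since $\mathbb E|\varepsilon|<\infty$, we have $G(u)=\int_\sigma^\tau u\psi'(xu)\,dx$ and $|G|\le C\delta(1+u^2)$. By (2) and the bound $|e^G-1-G|\le|G|^2e^W$,
$$\|\hat\chi G-\hat\varphi(\Phi_0-\Phi_1)\|_1\le C(d+\delta^2).\tag{8}$$

Put $T=C_1\sqrt{\log(1/\delta)}$ and $T'=(T+R)/\sigma_0$. After a reflection, we may assume that $\nu(y>T')\ge e^{-\Lambda T'}/2$. Define
$$H(t)=\frac1\delta\int_\sigma^\tau\!\!\int_{y>1}y\,\chi(t-xy)\,\nu(dy)\,dx .$$
The function $\chi$ and its derivatives have Gaussian tails. For $C_1$ large and $t\ge T$, the inverse transform of $\hat\varphi(\Phi_0-\Phi_1)$ is therefore $O(\delta^2)$, and that of $\hat\chi G$ is $-\delta H'(t)+O(\delta^2)$. So (8) gives
$$\delta\sup_{t\ge T}|H'(t)|\le C(d+\delta^2).\tag{9}$$

We have $H\ge0$, $\int H\le C$ and $\int_T^\infty H(t)\,dt/t\ge c\,\nu(y>T')$. The Cauchy–Schwarz inequality then gives $\sup_{t\ge T}H\ge ce^{-2\Lambda T'}$. A non-negative function needs a large slope to fall from its maximum while keeping a small integral:
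$$\sup_{t\ge T}|H'|\ge\frac{(\sup_{t\ge T}H)^2}{2\int H}\ge ce^{-4\Lambda T'}.$$
We insert this in (9), where the term $\delta^2$ is negligible. □

***Proof of Theorems 1 and 3 (upper bounds).*** Apply Proposition 1 to the true and the fitted model, so that $\delta=|\hat\sigma_n-\sigma|$. By the triangle inequality, $d\le2\|\hat\Phi_n-\mathbb E\hat\Phi_n\|_w$, whence $\mathbb Ed^2\le4\pi/n$. By identifiability and compactness, $d$ is bounded away from zero when $\delta$ is.

Part (b) thus gives $\delta\le Cd^{1/q}$ for all $\delta$, and Theorem 1(ii) follows from Jensen's inequality. Part (d) gives $\delta\le n^{-1/2}+d\exp(C\sqrt{\log n})$, which proves Theorem 1(iii). For Theorem 1(i) and Theorem 3, use (a) and (c) on the event $\{d\le n^{-1/4}\}$, whose complement has probability at most $4\pi n^{-1/2}$. □

### 4.2. Stable noise

***Proof of Theorem 4 (upper bound, $1\le s<2$).*** Put $B=\sigma_1^s$ and $A=\max(2e^3R,4e\sigma_1)$. Let $m$ be the least integer with $(e\,m^{1-1/s})^m\ge n$, and set
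$$a_j=Aj^{-1/s},\qquad T=\sum_{j=1}^ma_j,\qquad U=2e/a_m .$$
Then $T^s\asymp\log\log n$ if $s=1$, and $T^s\asymp(\log n/\log\log n)^{s-1}$ if $s>1$.

Let $\Pi$ be the convolution of the uniform laws on $[-a_j,a_j]$, $j\le m$. Counting the indices with $a_j|u|\ge e$ gives
$$|\hat\Pi(u)|\le e^{1-2B|u|^s}\quad(|u|\le U),\qquad|\hat\Pi(u)|\le\Big(\frac U{2e|u|}\Big)^m\quad(|u|>U).\tag{10}$$
Note also that $BU^s\le m/2$.

Take a smooth even function $\eta$ with $1_{[-2,2]}\le\eta\le1_{[-3,3]}$, and put $\kappa=\eta(\cdot/T)*\Pi$. Then $1_{[-T,T]}\le\kappa\le1_{[-4T,4T]}$, and
$$\kappa(x)=\int e^{iux}k(u)\,du,\qquad k(u)=\frac T{2\pi}\hat\eta(Tu)\hat\Pi(u).$$
Since $\kappa=1$ near $0$, the function $k$ has integral one and all its moments of positive order vanish.

We move the tails of $k$ into $[-U,U]$ without changing its first $m$ moments. This is a dual form of the polynomial extrapolation of Meister (2007). By Chebyshev's inequality for polynomials, a polynomial of degree at most $m$ that is bounded by one on $[-U,U]$ is bounded by $(2|u|/U)^m$ outside. By (10) and the Hahn–Banach theorem, there is a signed measure $\lambda'$ on $[-U,U]$, of total variation at most $Ce^{-m}$, with the same moments of orders $0,\dots,m$ as $k1_{|u|>U}$. Put $\lambda=k1_{|u|\le U}\,du+\lambda'$. By (10), for $p\in\{0,s,2s\}$,
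$$\int|u|^pe^{B|u|^s}|\lambda|(du)\le CT^{-p},\qquad\int|u|^p\,|\lambda-k\,du|\le Ce^{-m/2}.\tag{11}$$

Define
$$M_n(\theta)=\operatorname{Re}\int\hat\Phi_n(u)e^{\theta|u|^s}\lambda(du)-1,\qquad M=\mathbb EM_n .$$
Let $\hat\theta$ minimize $|M_n|$ over $[\sigma_0^s,\sigma_1^s]$. Our estimator of $\sigma$ is $\hat\theta^{1/s}$.

Taylor's formula for $\Phi_\mu$ and the vanishing moments of $\lambda$ give
$$|M(\sigma^s)|\le C(RU)^m/m!\le C(e^{-1}m^{1/s-1})^m\le C/n .$$
Write $|u|^s=c_s\int(1-\cos uy)|y|^{-1-s}dy$. By (11), uniformly in $\theta$,
$$M'(\theta)=c_s\iint\frac{1-\kappa(x+y)}{|y|^{1+s}}\,dy\,\mu(dx)+O(T^{-2s})\ge cT^{-s}.$$

Finally, $M_n-M$ equals $n^{-1}\sum_j\{\kappa(Y_j)-\mathbb E\kappa(Y_j)\}$ plus a remainder. The main term has variance at most $\mathbb P(|Y_1|>T)/n\le CT^{-s}/n$. By (11) and Minkowski's inequality, the supremum over $\theta$ of the remainder has $L_2(\mathbb P)$ norm at most $CT^{-s}n^{-1/2}$. Since
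$$cT^{-s}|\hat\theta-\sigma^s|\le2\sup_\theta|M_n-M|+2|M(\sigma^s)|,$$
we conclude that $\mathbb E|\hat\theta-\sigma^s|^2\le CT^s/n$. □

### 4.3. The signal

***Proof of Theorem 5.*** The first inequality is immediate. For the second, compute a nearly minimax estimator $\tilde\sigma$ from $n-N$ observations, and round it to a fine finite grid in $\Sigma$. To the other $N$ observations, apply a nearly minimax estimator designed for the known level $\tilde\sigma$.

Convolution does not increase $d_H$. Given $\tilde\sigma$, the law of these $N$ observations is therefore within $L\sqrt N|\tilde\sigma-\sigma|$ in total variation of their law under $(\tilde\sigma,\mu)$. Take expectations and let the approximation errors tend to zero. □

## 5. Proofs: lower bounds

### 5.1. Prerequisites

We use the two-point bound (Tsybakov 2009, Chapter 2). If the laws of the sample under two models with levels $\sigma$ and $\tau$ are at total variation distance at most $1/2$, then $r_n\ge|\tau-\sigma|/4$. It is enough that the laws of one observation be within $1/(2n)$ in total variation, or within $1/(2\sqrt n)$ in Hellinger distance. Recall that $d_H^2\le\chi^2$. Dividing the data by $\sigma_0$ and changing $R$, we assume that $\sigma_0=1$.

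***Proof of Theorem 1 (Gaussian noise).*** A drift only translates the signal by $O(\tau-1)$, so we take $b=0$ and use signals in $[-R/2,R/2]$. Put $t=R^2/(16\log n)$. In the first model, $X=0$ and $a\tau^2=a+t$. In the second, $\sigma=1$ and $X$ has the law $N(0,t)$ conditioned on $[-R/2,R/2]$. The total variation distance is at most $2n^{-2}$, and $\tau-1\asymp1/\log n$. □

### 5.2. Necessity of finite variation

Let Assumption T hold, and fix $K\ge\max(1,2y_0)$. Take a smooth function $\vartheta$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $\nu_1$ have density $v_1(y)=\vartheta(|y|/K)^2v(y)$.

Write $\varepsilon$ as an independent sum $\varepsilon^{(0)}+\varepsilon^{(1)}$, where $\varepsilon^{(1)}$ is compound Poisson with intensity $\nu_1$. The Lévy measure $\nu_0=\nu-\nu_1$ of $\varepsilon^{(0)}$ has bounded support, so its exponent $\psi_0$ is entire. Denote the law of $\tau\varepsilon^{(j)}$ by $Q_j^\tau$.

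Let $\varphi$ be a smooth density that is positive exactly on $I=(-R/2,R/2)$. Let $\Gamma$ be the union of the lines $\operatorname{Im}z=\pm\Lambda$. For $h\in C_c^\infty(\mathbb R)$, put
$$\|h\|_\Gamma=\int_\Gamma|\hat h\,\hat\varphi\,e^{\psi_0}|\,|dz| .$$

The following lemma adapts the argument behind Beurling's gap theorem (see Koosis 1988, Chapter VII).

**Lemma 1.** *If the noise does not have finite variation, then $C_c^\infty(I)$ is dense in $C_c^\infty(\mathbb R)$ for $\|\cdot\|_\Gamma$.*

***Proof.*** Let $\xi$ be a complex measure on $\Gamma$, dominated by $|\hat\varphi e^{\psi_0}||dz|$, that annihilates $\hat h$ for all $h\in C_c^\infty(I)$. Then $F(x)=\int e^{izx}\xi(dz)$ vanishes on $I$. By the Hahn–Banach theorem, it suffices to prove that $F\equiv0$.

Put $V(t)=a+\int_{|y|\le t}y^2\nu(dy)$. The hypothesis means that $\sum_j2^jV(2^{-j})=\infty$. Then also $\sum_j\min\{1,2^jV(2^{-j})\}=\infty$, and the monotonicity of $V$ gives
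$$\int_1^\infty\min\{1/x,\,V(1/(2x))\}\,dx=\infty.\tag{12}$$
For $z=u\pm i\Lambda$ with $|u|\ge1$,
$$\operatorname{Re}\psi_0(z)=\psi_0(\pm i\Lambda)-\frac{au^2}2-\int(1-\cos uy)e^{\mp\Lambda y}\nu_0(dy)\le C-cu^2V(1/|u|).\tag{13}$$

Consider
$$\mathcal C(w)=\int\frac{\xi(dz)}{z-w}=i\int_0^\infty e^{iwx}F(-x)\,dx,$$
which is bounded and analytic on $\operatorname{Im}w\ge\Lambda+1$. Let $S_m(z)=\{\sin(Rz/2m)/(Rz/2m)\}^m$. By the Paley–Wiener theorem, $z\mapsto\{S_m(z-w)-1\}/(z-w)$ is the transform of a square integrable function on $I$. It is thus annihilated by $\xi$, and
$$\mathcal C(w)=\int\frac{S_m(z-w)}{z-w}\,\xi(dz).$$

Take $w=x+i(\Lambda+1)$ with $x$ large, and $m=\lfloor Rx/(4e)\rfloor$. On $\Gamma$ we have $|S_m(z-w)|\le C$, and $|S_m(z-w)|\le Ce^{-m}$ when $|\operatorname{Re}z-x|\ge x/2$. Using (13) on the remaining part of $\Gamma$, we find
$$|\mathcal C(w)|\le Ce^{-cx}+C\exp\{-cx^2V(1/(2x))\}.$$

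By (12), $\int\log|\mathcal C(x+i(\Lambda+1))|\,(1+x^2)^{-1}dx=-\infty$. A bounded analytic function on a half-plane with this property is identically zero. Hence $F=0$ on $(-\infty,0]$. The lower half-plane gives $F=0$ on $[0,\infty)$. □

Since $\|\bar h\|_\Gamma=\|h\|_\Gamma$, real functions can be approximated by real functions.

***Proof of Theorem 2.*** The upper bound is Theorem 1(ii). For the lower bounds we compare the levels $1$ and $\tau=1+\delta$.

*Large jumps.* The squared Hellinger distance between two Poisson processes is at most that between their intensities. Dilations act as a unitary group on $L_2$, so
$$d_H(Q_1^\tau,Q_1^1)^2\le\delta^2I_K,\qquad I_K=\int\Big\{\tfrac12\sqrt{v_1}+y(\sqrt{v_1})'\Big\}^2dy.\tag{14}$$
By Assumption T, $I_K\le C\int_{|y|\ge K}(v+y^2v'^2/v)\,dy\to0$ as $K\to\infty$.

*Small jumps.* We offset their change by perturbing the signal. Let $h_*\in C_c^\infty(\mathbb R)$ be the real function with transform $z\psi_0'(z)\hat\varphi(z)$. For real $h\in C_c^\infty(I)$, put
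$$f_0=\varphi*\varphi,\qquad f_1=f_0-\delta\{h*\varphi-\hat h(0)f_0\}.$$
The function $h*\varphi$ is supported in a compact subset of $(-R,R)$, where $f_0>0$. So $f_1$ is a density on $[-R,R]$ for small $\delta$.

Let $D=f_1*Q_0^\tau-f_0*Q_0^1$. By dominated convergence, as $\delta\to0$,
$$\hat D/\delta\to(\hat h_*-\hat h)\hat\varphi e^{\psi_0}+\hat h(0)\hat\varphi^2e^{\psi_0}\quad\text{in }L_1(\Gamma).$$
Fourier inversion along the lines of $\Gamma$ gives $|(h-h_*)*\varphi*Q_0^1(x)|\le\|h-h_*\|_\Gamma e^{-\Lambda|x|}$. Since $\hat h_*(0)=0$, integration in $x$ yields $|\hat h(0)|\le C\|h-h_*\|_\Gamma$. The same inversion applied to $D$ then gives
$$|D(x)|\le\delta\{C_K\|h-h_*\|_\Gamma+o(1)\}e^{-\Lambda|x|},\tag{15}$$
uniformly in $x$.

The measure $\nu_0$ has a positive density on $\pm[y_0,2y_0]$. Hence $Q_0^1$ has full support, and $p=f_0*Q_0^1$ is continuous and positive. By Assumption T, $p*\nu_1(x)\ge c_Ke^{-\Lambda|x|}$ for all $x$. We may therefore replace $e^{-\Lambda|x|}$ by $p*\nu_1(x)$ in (15).

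Put $\lambda=\nu_1(\mathbb R)$ and $p_j=e^{-\lambda}p*\nu_1^{*j}/j!$. Then $p*Q_1^1=\sum_jp_j$ and $p*\nu_1*Q_1^1=\sum_jjp_j$. By the Cauchy–Schwarz inequality,
$$\int\frac{(p*\nu_1*Q_1^1)^2}{p*Q_1^1}\le\sum_jj^2\int p_j=\lambda+\lambda^2 .$$
With (15), this bounds the $\chi^2$ distance $\int(D*Q_1^1)^2/(p*Q_1^1)$.

*Conclusion.* Let $P_{\tau,f}$ denote the law of one observation. The last bound, (14) and the triangle inequality give
$$\limsup_{\delta\to0}\delta^{-1}d_H(P_{1,f_0},P_{1+\delta,f_1})\le\sqrt{I_K}+C_K\|h-h_*\|_\Gamma .$$
Taking $h=0$ gives $r_n\ge cn^{-1/2}$ in all cases. If the noise does not have finite variation, we can make the right side smaller than any $\eta>0$, by choosing first $K$ and then $h$ through Lemma 1. With $\delta=1/(2\eta\sqrt n)$, we obtain $\liminf\sqrt n\,r_n\ge1/(8\eta)$. □

### 5.3. A Gaussian component with bounded jumps

***Proof of Theorem 3 (lower bound).*** Take $\sigma=1$ and $\tau=1+\delta$, where $\delta=e^{-C_1m}$ and $C_1$ is large. The constants $C$ below do not depend on $C_1$. Let $\mu_1$ be uniform on $[-R,R]$, and put $Z=\Phi_1(e^G-1)$.

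By (6), $|Z|\le\delta e^{Cm}$ on the disc $|z|\le m$. Cauchy's estimates bound the real numbers $i^{-j}Z^{(j)}(0)$, $0\le j\le m$, by $\delta e^{Cm}$. Let $h$ be the polynomial of degree at most $m$, restricted to $[-R,R]$, that has these numbers as its moments. The orthonormal Legendre polynomials of degree at most $m$ have coefficients bounded by $e^{Cm}$, so $\|h\|_\infty\le\delta e^{Cm}$. Since $Z(0)=0$, the measure $\mu_0=\mu_1+h\,dx$ belongs to $\mathcal M$.

The function $E=\hat h-Z$ vanishes to order $m$ at $0$ and is bounded by one on $|z|\le m$. Hence $|E(u)|\le m^{-m/3}$ for $|u|\le m^{2/3}$. For larger $|u|$, the characteristic functions of both observation laws are bounded by $e^{-au^2/2}$.

The two observation densities thus differ uniformly by at most $Cm^{-m/4}$. Their second moments are bounded, so splitting the integral at $|x|=m^{m/12}$ bounds their total variation distance by $Cm^{-m/6}$. This is at most $1/(2n)$ for some $m\asymp\log n/\log\log n$. □

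### 5.4. Stable noise

Let $1\le s<2$. Let $g_\theta$ be the density with transform $e^{-\theta|u|^s}$, and write $g=g_1$. The classical tail expansions (Zolotarev 1986) give $g(x)\asymp(1+|x|)^{-1-s}$ and $|g^{(j)}(x)|\le C_j(1+|x|)^{-1-s-j}$. By scaling, $|\partial_\theta g_\theta|+|\partial^2_\theta g_\theta|\le Cg$ for $\theta$ near $1$. Put $\|F\|_g^2=\int|F|^2/g$.

The two scales in the next lemma are the Markov–Bernstein factors of the weight $e^{-|u|^s}$ (see Lubinsky 2007). We give a direct proof.

**Lemma 2.** *Let $K=c_0m^{1-1/s}$ with $c_0$ small if $s>1$, and $K=(\log m)/(2\pi)$ if $s=1$. For $|y|\le K$ there are real coefficients $c_j(y)$, continuous in $y$, with $|c_j(y)|\le K^j/j!$ and*
$$\Big\|g''(\cdot-y)-\sum_{j=0}^mc_j(y)g^{(j+2)}\Big\|_g\le Cm^2e^{-\sqrt m}.$$

***Proof.*** Let $s>1$. Since $1/g\le C(1+x^4)$, Plancherel's theorem applied to $u^{j+2}e^{-|u|^s}$ and its second derivative gives $\|g^{(j+2)}\|_g\le C^jj^{j/s}$ for $j\ge1$. The function $g$ is entire, and we take the Taylor coefficients $c_j(y)=(-y)^j/j!$. For $j>m$, the $j$th term of the series has norm at most $(CKj^{1/s-1})^j\le e^{-j}$.

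Let $s=1$, so that $g$ is the Cauchy density. On the strip $|\operatorname{Im}y|<1/2$, the map $y\mapsto g''(\cdot-y)$ is analytic for $\|\cdot\|_g$, with norm at most $C(1+|y|)$. The function $y(t)=(2/\pi)\operatorname{artanh}t$ maps the unit disc onto this strip.

Expand $g''(\cdot-y(t))$ in powers of $t$. Cauchy's estimate on $|t|=j/(j+1)$ bounds the norm of the $j$th coefficient by $Cj$. For real $|y|\le K$ we have $|t|\le1-m^{-1/2}$, so truncation at degree $m$ has error at most $Cm^2e^{-\sqrt m}$.

In the truncated series, the coefficient of $g^{(j+2)}$ is the truncation of $(-y(t))^j/j!$. Its modulus is at most $K^j/j!$, because the Taylor coefficients of $\operatorname{artanh}$ are non-negative. □

***Proof of Theorem 4 (lower bound, $1\le s<2$).*** Take $m=\lfloor c_1\log n/\log\log n\rfloor$ with $c_1$ small, and $K$ as in Lemma 2. Then $K^s/n$ has the order claimed for $r_n^2$.

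Let $\nu_1$ be the restriction of $\nu(dy)=c_s|y|^{-1-s}dy$ to $\{|y|>K\}$. The Lévy–Khintchine formula, with Taylor's formula applied to the jumps of size at most $K$, gives
$$\dot g:=\partial_\theta g_\theta|_{\theta=1}=g''*w+\nu_1*g-\nu_1(\mathbb R)g .$$
Here $w\ge0$ is supported in $[-K,K]$ and $\int w\le CK$.

We have $\nu_1(\mathbb R)\le CK^{-s}$ and $\nu_1*g(x)\le C(K+|x|)^{-1-s}$, so the last two terms have squared norm at most $CK^{-s}$. Put $\alpha_j=\int c_j(y)w(y)\,dy$. Then $|\alpha_j|\le CKe^K$, and Lemma 2 gives
$$\Big\|\dot g-\sum_{j=0}^m\alpha_jg^{(j+2)}\Big\|_g^2\le CK^{-s}.\tag{16}$$

Let $\varphi$ be the density proportional to $\exp\{-1/(R^2-x^2)\}$ on $(-R,R)$. It satisfies $\|\varphi^{(j)}\|_\infty\le C^jj^{2j}$ for $j\ge1$. The function $h=\sum_{j\le m}\alpha_j\varphi^{(j+2)}$ has integral zero, and $\|h\|_\infty\le e^{Cm\log m}\le n^{1/8}$. Put
$$\delta=c_2\sqrt{K^s/n},\qquad f_0=(1-n^{-1/8})\varphi+\frac{n^{-1/8}}{2R}1_{[-R,R]},\qquad f_1=f_0-\delta h .$$
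For large $n$, both $f_0$ and $f_1$ are densities on $[-R,R]$.

Consider the observation densities $p_0=f_0*g$ and $p_1=f_1*g_{1+\delta}$. Translates of $g$ by at most $R$ are comparable to $g$. Hence $p_0\ge cg$, convolution with $\varphi$ is bounded for $\|\cdot\|_g$, and
$$p_1-p_0=\delta\,\varphi*\Big(\dot g-\sum_{j=0}^m\alpha_jg^{(j+2)}\Big)+O\big(\delta n^{-1/8}+\delta^2n^{1/8}\big)g .$$
By (16), $\chi^2(p_1,p_0)\le C\delta^2K^{-s}\le1/(4n)$ when $c_2$ is small. The two noise levels are $1$ and $(1+\delta)^{1/s}$, so $r_n\ge c\delta$. □
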